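# Minimax Rates, up to Logarithms, for FIR Identification from Binary Outputs in Gaussian Noise of Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Finite Impulse Response (FIR) system of known order and norm is driven by a Gaussian input whose spectral density is known, bounded, and bounded away from zero. The output is corrupted by an independent stationary noise and observed through a fixed threshold. We define an explicit index $d_N\in[1,N+1]$ of the spectral measure of the noise. For Gaussian noise with any spectral measure, the minimax squared error after $N$ samples, in probability, is $d_N/N^2$ up to logarithmic factors. Moreover, the usual rate $1/N$ can then be improved if and only if the spectral measure is singular. The upper bound also holds for non-Gaussian noise. It is attained by an algorithm that knows neither the noise spectrum nor the threshold, but is not shown to run in polynomial time. The lower bound rests on a new inequality for the Fisher information in the signs of a correlated Gaussian vector.

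**Index Terms**—System Identification, Binary Measurements, FIR System, Colored Noise, Minimax Rate.

## I. INTRODUCTION

With an ordinary sensor, a disturbance that occupies a small part of the spectrum can be filtered out before a system is identified. With a binary sensor, the threshold acts before any filter can. This paper asks how much of the structure of the noise can still be exploited.

Identification from binary outputs has been widely studied since [1], under various conditions on the noise. In [2] and [3] its distribution is known, in [4] it is an ARMA process, and in [5] it is unknown but has zero conditional median, with a mean-square error $\mathcal O(N^{-2/3})$. Our starting point is the work of Mestrah, Oualla, Pigeon and Pouliquen [6]. They use a Gaussian input and the Bussgang relation [7] to build a correlation estimator that needs no noise model, and they give the rate $\mathcal O(N^{-1})$.

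The optimal accuracy is understood mainly for independent noise samples. The Cramér–Rao bound is then explicit [2]. With independent Gaussian regressors and logistic or Gaussian noise of small level $\sigma_v$, squared errors of order $\sigma_v/N+1/N^2$ are obtained, up to logarithms, in [8], [9] and [10]. For correlated Gaussian noise the likelihood is an $N$-dimensional orthant probability. The works [11], [12] and [13] therefore bound the Fisher information from below, whereas a limit on all estimators needs a bound from above. To our knowledge, the optimal rate for a general noise spectrum has not been determined.

We show that this rate is governed by one number. Divide the frequency axis into $N$ equal bins, let $\mu_j$ be the noise power in bin $j$, and put

$$d_N=1+\min_{B\subseteq\{1,\dots,N\}}\Big\{|B|+N\Big(\sum_{j\notin B}\mu_j\Big)^{1/2}\Big\}.\tag{1}$$

Cancelling a bin costs one unit, and the remaining noise costs $N$ times its standard deviation.

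Under the assumptions of section II, our first contribution is an algorithm whose squared error is, in probability, at most of order

$$\frac{d_N}{N^2}\log^2\Big(2+\frac N{d_N}\Big).$$

It uses no knowledge of the noise. Our second contribution is a minimax lower bound of order $d_N/(N^2\log(1+d_N))$ for every stationary Gaussian noise, even if its law is known. If the spectral measure has an absolutely continuous part, the lower bound improves to order $1/N$. Thus a Gaussian noise with a density on any band, however narrow, imposes the rate of [6], while singular spectra produce every exponent between $N^{-1}$ and $N^{-2}$.

Section II states the problem. Section III presents and analyzes the algorithm. Section IV proves the lower bounds, section V gives examples and section VI concludes.

## II. PROBLEM STATEMENT

Let $H(z^{-1})=\sum_{i=0}^nh_iz^{-i}$, $\theta=(h_0,\dots,h_n)^T$ and $x_t=(u_t,\dots,u_{t-n})^T$. The output and its binary measurement are

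$$y_t=\theta^Tx_t+v_t,\qquad s_t=\operatorname{sgn}(y_t-C),\tag{2}$$

where $C$ is a fixed threshold and $\operatorname{sgn}0=1$. The **objective** is to estimate $\theta$ from $\{x_t,s_t\}_{t=1}^N$, with $N\ge n+1$. We assume the following.

- **A.1** The input is a zero-mean stationary Gaussian process. Its spectral density is known and takes values in $[\Phi_-,\Phi_+]\subset(0,\infty)$. It is normalized so that unit white noise has density $1$.
- **A.2** The noise is independent of the input, zero-mean and wide-sense stationary, with variance $\sigma_v^2$.
- **A.3** The order $n\ge1$ is known.
- **A.4** The Euclidean norm of $\theta$ is known, and units are chosen so that $\|\theta\|=1$.

The spectral measure $\mu$ of the noise is defined by $\mathbb E[v_tv_{t+k}]=\int_{[0,\pi]}\cos(k\omega)\,\mu(d\omega)$. Partition $[0,\pi]$ into intervals $\Omega_1,\dots,\Omega_N$ of length $\pi/N$. Then $d_N$ is given by (1) with $\mu_j=\mu(\Omega_j)$. We write $v=(v_1,\dots,v_N)^T$ and $K_N=\mathbb E[vv^T]$. The letter $c$ denotes positive constants that may change from line to line and never depend on $N$.

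*Remark 1:* In [6] the input spectrum need not be known, and the noise is only required to be uncorrelated with the input. For jointly Gaussian processes this is the same as independence. No mixing condition is used here.

## III. IDENTIFICATION ALGORITHM

Subsection III-A turns any predictor of the bits into an estimator of $\theta$. Subsection III-B constructs a predictor, and subsection III-C bounds the resulting error.

### A. Principle

The estimator of [6] correlates the input with the bits. We correlate it with the prediction errors of the bits, and add back the known mean of what was subtracted. This is a control variate, as in augmented estimating equations [14]. Correctly predicted bits then contribute no fluctuation.

Let $\mathcal T$ be the set of multiples of $n+1$ in $[1,N]$. The vectors $x_t$, $t\in\mathcal T$, contain disjoint input samples. Given the earlier ones, $x_t$ has a known law $\mathcal N(m_t,\Sigma_t)$, and **A.1** gives $\Phi_-I\preceq\Sigma_t\preceq\Phi_+I$. Put

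$$\zeta_t=\Sigma_t^{-1/2}(x_t-m_t),\qquad \xi_t=\Sigma_t^{-1/2}\zeta_t/\|\zeta_t\|.$$

For a standard Gaussian $\zeta\in\mathbb R^{n+1}$ with first coordinate $\zeta^1$, let

$$\chi(r)=\mathbb E\Big[\frac{|\zeta^1|}{\|\zeta\|}\mathbf 1\{|\zeta^1|>|r|\}\Big].$$

This function is positive and decreases with $|r|$. By symmetry, $\mathbb E[\operatorname{sgn}(e^T\zeta+r)\,\zeta/\|\zeta\|]=\chi(r)e$ for every unit vector $e$. Hence, for $\vartheta\ne0$ and $g\in\mathbb R$, under the law $\mathcal N(m_t,\Sigma_t)$,

$$\mathbb E[\xi_t\operatorname{sgn}(\vartheta^Tx_t+g)]=\alpha_t(\vartheta,g)\,\vartheta,\qquad 
\alpha_t(\vartheta,g)=\frac1{\|\Sigma_t^{1/2}\vartheta\|}\,\chi\Big(\frac{\vartheta^Tm_t+g}{\|\Sigma_t^{1/2}\vartheta\|}\Big).\tag{3}$$

A *predictor* chooses $\hat\vartheta_t\neq0$ and $\hat g_t$ from $\{x_r,s_r:r\in\mathcal T,\ r<t\}$ and independent randomness. It predicts $\hat s_t=\operatorname{sgn}(\hat\vartheta_t^Tx_t+\hat g_t)$. The estimator is

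$$\bar\theta=\sum_{t\in\mathcal T}\Big(\xi_t(s_t-\hat s_t)+\alpha_t(\hat\vartheta_t,\hat g_t)\hat\vartheta_t\Big),\qquad \hat\theta=\frac{\bar\theta}{\|\bar\theta\|}.\tag{4}$$

If $\bar\theta=0$, any unit vector is returned. Let $M$ be the number of $t\in\mathcal T$ with $\hat s_t\ne s_t$.

**Lemma 1:** Assume **A.1**–**A.4**. For every predictor and every $W>0$,

$$\mathbb E\big[\|\hat\theta-\theta\|^2\,\mathbf 1\{\|v\|^2\le WN\}\big]\le c\,\frac{1+\mathbb E[M]}{N^2},$$

where $c$ depends only on $n$, $\Phi_\pm$, $C$ and $W$.

*Proof:* Let $\mathcal F_t$ be generated by the whole noise, the regressors at earlier times of $\mathcal T$, and the choices of the predictor up to and including time $t$. Given $\mathcal F_t$, the law of $x_t$ is still $\mathcal N(m_t,\Sigma_t)$. Put $Y_t=\xi_t(s_t-\hat s_t)$ and $A=\sum_{t\in\mathcal T}\alpha_t(\theta,v_t-C)$. By (3),

$$\bar\theta-A\theta=\sum_{t\in\mathcal T}\big(Y_t-\mathbb E[Y_t|\mathcal F_t]\big).$$

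The terms are martingale differences and $\|\xi_t\|^2\le1/\Phi_-$. Therefore

$$\mathbb E\|\bar\theta-A\theta\|^2\le4\,\mathbb E[M]/\Phi_-.$$

Also $\|\hat\theta-\theta\|\le2\|\bar\theta-A\theta\|/A$, so it remains to bound $A$ from below.

By the chi-square tail bound, $\sum_{\mathcal T}\|x_t\|^2\le4\Phi_+N$ and $\sum_{\mathcal T}\|\zeta_t\|^2\le4N$ outside an event of probability at most $2e^{-N/2}$. If these inequalities hold and $\|v\|^2\le WN$, then $\sum_{\mathcal T}(\theta^Tm_t+v_t-C)^2\le c|\mathcal T|$. At least half of the terms are then at most $2c$, which gives $A\ge N/c$. The exceptional event contributes at most $8e^{-N/2}\le c/N^2$. ■

### B. Construction of the predictor

For a nonempty set $B\subseteq\{1,\dots,N\}$, put $\varepsilon=|B|/N$. Let $J$ be the smallest positive integer with $\pi^J/J!\le\varepsilon$. Then $J\le c\log(2+1/\varepsilon)$. Let $\omega_j$ be the left endpoint of $\Omega_j$. Define $P_B$ as the orthogonal projection of $\mathbb R^N$ onto the span of the constant sequence and of the sequences

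$$t^i\cos(\omega_jt),\quad t^i\sin(\omega_jt),\qquad j\in B,\ 0\le i<J.$$

Define a prior $Q$ on triples $(B,\vartheta,g)$ as follows.

- The set $B$ has probability proportional to $2^{-|B|}\big/\binom N{|B|}$.
- Given $B$, the vectors $\vartheta\sim\mathcal N(0,I_{n+1})$ and $g\sim\mathcal N(0,\varepsilon^{-1}P_B)$ are independent.

The sequence $g$ is a candidate for $(v_t-C)_t$. With $\ell(y)=\log(1+e^{-y})$, the loss of a triple at time $t$ is

$$\ell_t=\ell\big(s_t(\vartheta^Tx_t+g_t)/\varepsilon\big).$$

At time $t\in\mathcal T$, the predictor draws one triple from

$$dQ_t\propto\exp\Big(-\sum_{r\in\mathcal T,\,r<t}\ell_r\Big)\,dQ\tag{5}$$

and sets $(\hat\vartheta_t,\hat g_t)=(\vartheta,g_t)$. Equations (4) and (5) define the algorithm. It has no tuning parameter and uses neither $\mu$ nor $C$.

### C. Analysis

**Theorem 1:** Assume **A.1**–**A.4**. For every $W>0$, the algorithm satisfies

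$$\mathbb E\big[\|\hat\theta-\theta\|^2\,\mathbf 1\{\|v\|^2\le WN\}\big]\le c\,\frac{d_N}{N^2}\log^2\Big(2+\frac N{d_N}\Big),\tag{6}$$

where $c$ depends only on $n$, $\Phi_\pm$, $C$, $W$ and an upper bound on $\sigma_v$. Since $\mathbb P(\|v\|^2>WN)\le\sigma_v^2/W$, the same rate holds for $\|\hat\theta-\theta\|^2$ in probability, uniformly in $\theta$.

*Proof:* By Lemma 1 it suffices to bound $\mathbb E[M]$. There are three steps.

• *Reduction to a comparison law.* This is the standard argument for Bayesian online prediction [15]. Fix the input and the noise, and let $p_t=\int e^{-\ell_t}dQ_t$. A triple that predicts wrongly has $e^{-\ell_t}\le1/2$. So a mistake at time $t$ has probability at most $2(1-p_t)\le-2\log p_t$. The product of the $p_t$ equals $\int e^{-\sum\ell_t}dQ$. By Jensen's inequality, every law $\rho$ on triples satisfies

$$\tfrac12\,\mathbb E[M\,|\,u,v]\le\int\sum_{t\in\mathcal T}\ell_t\,d\rho+\mathrm{KL}(\rho\|Q).\tag{7}$$

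• *Approximation of the noise.* Put $k=\min(N,\lceil d_N\rceil)$, so that $d_N/2\le k\le2d_N$. Enlarge a minimizer in (1) to a set $B$ of size $k$. Then $\varepsilon=k/N$ and $\sum_{j\notin B}\mu_j\le\varepsilon^2$.

Let $e_\omega=(e^{\mathrm i\omega t})_{t=1}^N$. For $\omega\in\Omega_j$ and $j\in B$, expand $e^{\mathrm i(\omega-\omega_j)t}$ to order $J-1$. The remainder is at most $\pi^J/J!$, so $\|(I-P_B)e_\omega\|^2\le N\varepsilon^2$. For all other $\omega$ this quantity is at most $N$. Hence

$$\mathbb E\|(I-P_B)v\|^2=\int\|(I-P_B)e_\omega\|^2\mu(d\omega)\le(\sigma_v^2+1)N\varepsilon^2.\tag{8}$$

• *Choice of $\rho$.* Put $b=(v_t-C)_{t=1}^N$. Under $\rho$, the set is $B$, and $\vartheta\sim\mathcal N(\theta,\varepsilon^4I)$ and $g\sim\mathcal N(P_Bb,\varepsilon^4P_B)$ are independent. The rank of $P_B$ is at most $2kJ+1$. The formula for the divergence between Gaussian laws gives

$$\mathrm{KL}(\rho\|Q)\le k\log\frac{2e}\varepsilon+\Big(2(n+1)+\frac52(2kJ+1)\Big)\log\frac1\varepsilon+\frac{1+\varepsilon\|b\|^2}2.$$

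Its expectation is at most $ck\log^2(2+N/k)$.

Since $\ell$ is $1$-Lipschitz, replacing $(\vartheta,g)$ by $(\theta,P_Bb)$ changes each expected loss by at most $c\varepsilon$. Put $w_t=y_t-C$ and $r=(I-P_B)v$. After the replacement, $\vartheta^Tx_t+g_t=w_t-r_t$, so $\ell_t\le\ell((|w_t|-|r_t|)/\varepsilon)$. Given $v$, the density of $w_t$ is at most $(2\pi\Phi_-)^{-1/2}$. From $\ell(y)\le\max(-y,0)+e^{-|y|}$ we get

$$\int_{\mathbb R}\ell\Big(\frac{|w|-|r_t|}\varepsilon\Big)dw\le\frac{r_t^2}\varepsilon+4\varepsilon.$$

By (8), the expected total loss is at most $cN\varepsilon=ck$. Thus (7) gives $\mathbb E[M]\le ck\log^2(2+N/k)$, which proves (6). ■

*Remark 2:* The law (5) is a mixture over exponentially many sets. Suppose instead that a nonempty set $B$ with $\sum_{j\notin B}\mu_j\le(|B|/N)^2$ is known. The prior can be restricted to it, and (6) holds with $|B|$ in place of $d_N$. The law (5) is then log-concave, so polynomial-time approximate sampling applies [16]. A total variation error of $1/N$ per draw adds at most $1$ to $\mathbb E[M]$.

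## IV. LIMITS OF IDENTIFICATION

The lower bounds need one more assumption.

- **A.5** The noise is Gaussian.

Subsection IV-A bounds the Fisher information for a fixed input. Subsection IV-B averages this bound over the input, and subsection IV-C deduces the minimax results.

### A. An information inequality

For $w\in\mathbb R^N$, let $D(w)=\frac14\operatorname{diag}(w_1^2,\dots,w_N^2)$.

**Theorem 2:** Let $w\sim\mathcal N(m,K)$ with $K\succ0$. The Fisher information matrix $\mathcal J$ about $m$ in $(\operatorname{sgn}w_1,\dots,\operatorname{sgn}w_N)$ satisfies

$$\mathcal J\preceq\mathbb E\big[(K+D(w))^{-1}\big].\tag{9}$$

Without quantization the information is $K^{-1}$. In (9), each sample receives an extra noise whose standard deviation is half its distance to the threshold. The proof writes the score as a conditional expectation of a Gaussian divergence, as in [17]. The vector field is suggested by Dikin's barrier metric [18].

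*Proof:* Fix a direction $z\in\mathbb R^N$. Define the following functions of $w$:

$$G=(K+D)^{-1},\qquad q=Gz,\qquad k=Kq,\qquad\psi=Dq=z-k.$$

They are smooth and bounded, and their first derivatives grow at most linearly.

Let $O$ be an orthant. Since $\psi_t=0$ when $w_t=0$, integration by parts on $O$ leaves no boundary term:

$$\mathbb E\big[\mathbf 1_O\big(\psi^TK^{-1}(w-m)-\operatorname{div}\psi\big)\big]=0.$$

The derivative of $\mathbb P(w\in O)$ with respect to $m$ in the direction $z$ is $\mathbb E[\mathbf 1_O\,z^TK^{-1}(w-m)]$. After subtracting the previous identity, it equals $\mathbb E[\mathbf 1_O\Delta]$, where

$$\Delta=k^TK^{-1}(w-m)-\operatorname{div}k.$$

The Cauchy–Schwarz inequality and the variance formula for Gaussian divergences [19, Sec. 1.3] give

$$z^T\mathcal Jz=\sum_O\frac{\mathbb E[\mathbf 1_O\Delta]^2}{\mathbb P(w\in O)}\le\mathbb E[\Delta^2]=\mathbb E\big[k^TK^{-1}k+\operatorname{tr}((\nabla k)^2)\big].\tag{10}$$

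The first term inside the last expectation is $q^TKq$. For the second, put $\eta_t=w_tq_t/2$. Differentiation gives $\nabla k=-KG\operatorname{diag}(\eta)$. Let $\Pi=I-D^{1/2}GD^{1/2}$, so that $0\preceq\Pi\preceq I$. Since $KG=I-DG$, we have $(KG)_{rt}(KG)_{tr}=\Pi_{rt}^2$ for all $r,t$. Each row of $\Pi$ has norm at most $1$. Therefore

$$\operatorname{tr}((\nabla k)^2)=\sum_{r,t}\Pi_{rt}^2\eta_r\eta_t\le\sum_t\eta_t^2=q^TDq.$$

The right side of (10) is thus at most $\mathbb E[q^T(K+D)q]=\mathbb E[z^TGz]$. ■

### B. Averaging over the input

In the FIR model, the direction $z$ and the vector $w$ are built from the same input. The next lemma removes this dependence. From now on the $U_t$ are independent and uniform on $[0,1]$, and $U=\operatorname{diag}(U_t)$.

**Lemma 2:** Let $w,z\in\mathbb R^N$ be jointly Gaussian, with $\mathbb E[z]=0$, $\operatorname{Cov}(z)\preceq\beta I$ and $\operatorname{Cov}(w)\succeq\sigma^2I$, where $\sigma>0$. Put $a=\sigma/4$. For every fixed $K\succ0$,

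$$\mathbb E\big[z^T(K+D(w))^{-1}z\big]\le\beta\,\mathbb E\operatorname{tr}(K+a^2U^2)^{-1}.$$

*Proof:* Regress $z$ on $w$ and split a white component off $w$. This represents the pair as

$$w=e+w',\qquad z=Te+z',$$

where $T$ is a fixed matrix, $z'$ is centered, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $(w',z')$.

Put $\tilde w_t=\big||e_t|-|w'_t|\big|\le|w_t|$ and $\tilde G=(K+D(\tilde w))^{-1}$. Then $(K+D(w))^{-1}\preceq\tilde G$, and $\tilde G$ does not depend on the signs of the $e_t$. Averaging over these signs gives

$$\mathbb E[z^T\tilde Gz]=\mathbb E[z'^T\tilde Gz']+\sum_t\mathbb E\big[e_t^2(T^T\tilde GT)_{tt}\big].\tag{11}$$

The density of $|e_t|$ is at most $1/\sigma$. So, given $(w',z')$, the $\tilde w_t$ are independent and satisfy $\mathbb P(\tilde w_t\le r)\le2r/\sigma$. They therefore stochastically dominate the variables $\sigma U_t/2$. All this remains true if the law of one $e_t$ is reweighted by $e_t^2/\sigma^2$, because the reweighted density of $|e_t|$ is also at most $1/\sigma$.

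The matrix $\tilde G$ decreases in each $\tilde w_t$. With $\bar G=\mathbb E(K+a^2U^2)^{-1}$, the right side of (11) is thus at most

$$\operatorname{tr}(\bar G\operatorname{Cov}z')+\sigma^2\operatorname{tr}(T^T\bar GT)=\operatorname{tr}(\bar G\operatorname{Cov}z)\le\beta\operatorname{tr}\bar G.\qquad■$$

We must now estimate

$$\mathcal I_N=\mathbb E\operatorname{tr}(K_N+\lambda I+a^2U^2)^{-1},\qquad\sqrt\lambda=\frac a{2N}.\tag{12}$$

The term $\lambda I$ allows $K_N$ to be singular.

**Lemma 3:** For every $\mu$, we have $\mathcal I_N\le cN^2\log(1+d_N)/d_N$, where $c$ depends only on $a$.

*Proof:* We will use the bound

$$\int_0^1\frac{dy}{a^2y^2+x^2}\le\frac\pi{2ax}.\tag{13}$$

Dropping $K_N$ from (12) gives $\mathcal I_N\le cN^2$, which settles the case $d_N\le2$. Assume $d_N>2$, so that $\mu\ne0$.

• *A weaker noise.* By continuity there is an $\varepsilon>0$ with

$$\varepsilon^2=\sum_j\min(\mu_j,\varepsilon/N).$$

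The choice $B=\{j:\mu_j>\varepsilon/N\}$ in (1) gives $d_N\le1+2N\varepsilon$. Hence $N\varepsilon\ge d_N/4$.

Let $\kappa=\min(1,a/(120\pi))$. Scale $\mu$ down on each bin to obtain $\mu'\le\mu$ with $\mu'(\Omega_j)=\kappa^2\min(\mu_j,\varepsilon/N)$. Let $v'$ be a centered stationary Gaussian process with spectral measure $\mu'$. Its standard deviation is $\nu=\kappa\varepsilon$. The covariance matrix $K'$ of $(v'_1,\dots,v'_{3N})$ satisfies

$$\|K'\|\le20\kappa\nu.\tag{14}$$

This is Gallagher's large sieve argument [20]. For a unit vector $b\in\mathbb R^{3N}$, let $f(\omega)=|\sum_tb_te^{\mathrm it\omega}|^2$. Parseval's identity and the Cauchy–Schwarz inequality give $\int_0^\pi f=\pi$ and $\int_0^\pi|f'|\le6\pi N$. Also $\sup_{\Omega_j}f\le\frac N\pi\int_{\Omega_j}f+\int_{\Omega_j}|f'|$. Hence $b^TK'b=\int f\,d\mu'\le\frac{\kappa\nu}N(N+6\pi N)$, which proves (14).

• *An interpolation problem.* Given $(U_r)_{r\in\mathbb Z}$, observe each $v'_r$ with an independent Gaussian error of standard deviation $aU_r$. Let $\tau_t^2$ be the conditional variance of $v'_t$ given the observations at times $0<|r-t|<N$. Explicitly, with sums over these times,

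$$\tau_t^2=\min_{(b_r)}\Big\{\operatorname{Var}\Big(v'_t-\sum_rb_rv'_r\Big)+a^2\sum_rb_r^2U_r^2\Big\}.\tag{15}$$

The variable $\tau_t$ is independent of $U_t$ and has the same law as $\tau=\tau_0$.

Replacing $\mu$ by $\mu'$ can only increase (12). A diagonal entry of an inverse covariance matrix is the reciprocal of a conditional variance. The $t$-th diagonal entry in (12) is therefore at most $1/(\lambda+a^2U_t^2+\tau_t^2)$. By (13),

$$\mathcal I_N\le\frac{\pi N}{2a}\,\mathbb E\min(\lambda^{-1/2},\tau^{-1}).\tag{16}$$

• *The median of $\tau$.* Given all the observations at times $1,\dots,3N$, the covariance of $(v'_1,\dots,v'_{3N})$ is $\Gamma=K'-K'(K'+a^2U^2)^{-1}K'$. Every $X\succ0$ satisfies $(X^{-1})_{tt}\ge1/X_{tt}$, so

$$\operatorname{tr}\big(K'(K'+a^2U^2)^{-1}\big)=\sum_t\Big(1-a^2U_t^2\big[(K'+a^2U^2)^{-1}\big]_{tt}\Big)\le\sum_t\frac{\nu^2}{\nu^2+a^2U_t^2}.$$

Together with (13) and (14), this gives

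$$\mathbb E\operatorname{tr}(K'-\Gamma)\le20\kappa\nu\cdot3N\cdot\frac{\pi\nu}{2a}\le\frac{N\nu^2}4.$$

All diagonal entries of $K'-\Gamma$ are nonnegative. For $N<t\le2N$ we have $\Gamma_{tt}\le\tau_t^2\le\nu^2$. Hence $\mathbb E[\nu^2-\tau^2]\le\nu^2/4$, and Markov's inequality gives $\mathbb P(\tau\ge\nu/2)\ge1/2$.

• *The lower tail of $\tau$.* Let $m\ge1$ be an integer. By (15), $\tau(U)$ is nondecreasing in each $U_r$, and $\tau(U/m)\ge\tau(U)/m$. Let $U^*$ be the coordinatewise minimum of $m$ independent copies of $U$. It stochastically dominates $U/m$. Therefore

$$\mathbb P\Big(\tau\ge\frac\nu{2m}\Big)^m\ge\mathbb P\Big(\tau(U^*)\ge\frac\nu{2m}\Big)\ge\mathbb P\Big(\tau(U/m)\ge\frac\nu{2m}\Big)\ge\frac12.$$

So $\mathbb P(\tau<\nu/(2m))\le1-2^{-1/m}\le1/m$. It follows that $\mathbb P(\tau<r)\le4r/\nu$ for all $r>0$. Integrating this bound in (16) gives

$$\mathcal I_N\le\frac{cN}\nu\log\Big(2+\frac\nu{\sqrt\lambda}\Big)\le cN^2\,\frac{\log(2+N\varepsilon)}{N\varepsilon}.$$

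The function $\log(2+x)/x$ decreases and $N\varepsilon\ge d_N/4$, which completes the proof. ■

The logarithm can be removed when $\mu$ is not singular.

**Lemma 4:** If $\mu$ has a nonzero absolutely continuous part, then $\mathcal I_N\le cN$, where $c$ depends only on $a$ and $\mu$.

*Proof:* Let $\varphi$ be the density of that part. Let $R$ be the $N\times N$ correlation matrix associated with $\min(\varphi,1)\,d\omega$. Since $K_N\succeq R/c$, it suffices to bound $\mathbb E\operatorname{tr}(R+U^2)^{-1}$.

There are $\Lambda\ge1$ and $\gamma\in(0,1/2]$, independent of $N$, such that $\|R\|\le\Lambda$ and $|R_{rt}|\le1-2\gamma$ for $r\ne t$. Indeed, the truncated density is bounded, and the correlations at nonzero lags have modulus below $1$ and tend to zero. Each row of $R$ has squared norm at most $\Lambda$.

Write $\#(X,x)$ for the number of eigenvalues of $X$ below $x$. Fix $p\in(0,1]$, let $S=\{t:U_t\le p\}$, and denote restriction to $S$ by a subscript.

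• *Reduction to $S$.* Define $c_0$ by $c_0(1+\sqrt\Lambda)^2=\gamma(1-c_0)$. Suppose that $\|h\|=1$ and $h^T(R+U^2)h<c_0p^2$. Then $h^TRh<c_0$ and $\|h_{S^c}\|^2<c_0$. By the triangle inequality,

$$h_S^TR_Sh_S<c_0(1+\sqrt\Lambda)^2<\gamma\|h_S\|^2.$$

In particular $h_S\ne0$. The min–max principle gives

$$\#(R+U^2,c_0p^2)\le\#(R_S,\gamma).\tag{17}$$

• *Large correlations.* Put $\eta=p^{1/6}$ and write $R=I+F+Z$. Here $F$ contains the off-diagonal entries of modulus above $\eta$, and $Z$ contains the others. Each row of $F$ has at most $\Lambda/\eta^2$ nonzero entries and absolute sum at most $\Lambda/\eta$. Hence $\|Z\|\le2\Lambda/\eta$.

Join $r,t\in S$ when $F_{rt}\ne0$. Call a vertex bad if its component has at least three vertices. Each index belongs to at most $2\Lambda^2/\eta^4$ connected triples of the graph of $F$. So the expected number of bad vertices is at most $2\Lambda^2Np^{7/3}$. On vectors supported by the other vertices of $S$, we have $I+F_S\succeq2\gamma I$. Thus

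$$\#(R_S,\gamma)\le|\{\text{bad vertices}\}|+\#(Z_S,-\gamma),\qquad\#(Z_S,-\gamma)\le\gamma^{-4}\operatorname{tr}Z_S^4.$$

• *Small correlations.* Expand $\operatorname{tr}Z_S^4$ over closed walks $(t_1,t_2,t_3,t_4)$. Since $Z$ has zero diagonal, the only possible repetitions are $t_1=t_3$ and $t_2=t_4$. Walks with a repetition have nonnegative weight. Therefore

$$\mathbb E\operatorname{tr}Z_S^4\le p^4\operatorname{tr}Z^4+2p^3N\Lambda^2+p^2N\eta^2\Lambda\le cNp^{7/3},$$

where we used $\operatorname{tr}Z^4\le\|Z\|^2N\Lambda$.

By (17), $\mathbb E\,\#(R+U^2,x)\le cNx^{7/6}$ for $x\le c_0$. The count is always at most $N$, so

$$\mathbb E\operatorname{tr}(R+U^2)^{-1}=\int_0^\infty\mathbb E\,\#(R+U^2,x)\,\frac{dx}{x^2}\le cN.\qquad■$$

### C. Analysis of the minimax error

**Theorem 3:** Assume **A.1**–**A.5**. Let $\theta_0$ be a unit vector whose transfer function has no zero on the unit circle. There is a $c_1>0$, depending only on $\theta_0$ and $\Phi_\pm$, with the following property. For all $\mu$, $C$ and $N$, every estimator $\tilde\theta$, even one that knows $\mu$ and $C$, satisfies

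$$\sup_{\|\theta\|=1,\ \|\theta-\theta_0\|\le2r}\mathbb P_\theta\big(\|\tilde\theta-\theta\|\ge r\big)\ge\frac14,\qquad r^2=\frac{c_1\,d_N}{N^2\log(1+d_N)}.\tag{18}$$

If $\mu$ has a nonzero absolutely continuous part, the same holds with $r^2=c_2/N$, where $c_2>0$ also depends on $\mu$.

*Proof:* Since $n\ge1$, we can choose a unit vector $\theta_1=\theta_0+2r\delta$ with $\|\delta\|=1$. Let $h_*>0$ be the minimum modulus of the frequency response of $\theta_0$. For $c_1$ and $c_2$ small, this modulus stays above $h_*/2$ along the segment from $\theta_0$ to $\theta_1$.

Along that segment, $w=(y_t-C)_{t=1}^N$ has covariance at least $\sigma^2I$, with $\sigma^2=\Phi_-h_*^2/4$. The vector $z=(\delta^Tx_t)_{t=1}^N$ has covariance at most $\beta I$, with $\beta=(n+1)\Phi_+$. Take $a=\sigma/4$ in (12).

Add to the output an independent white Gaussian noise of variance $\lambda$. Each bit changes with probability at most $\sqrt\lambda/\sigma=1/(8N)$. So the law of the data changes by at most $1/8$ in total variation.

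In the modified model, the noise covariance is $K_N+\lambda I\succ0$. Apply Theorem 2 conditionally on the input, and then Lemma 2. Along the segment, the Fisher information in the direction $\delta$ is at most $\beta\mathcal I_N$. The $L_1$ norm of the derivative of a likelihood is at most the square root of the Fisher information. Hence the modified laws at $\theta_0$ and $\theta_1$ are within $r\sqrt{\beta\mathcal I_N}$ in total variation.

By Lemma 3, or by Lemma 4 for the second claim, this is at most $1/4$ when $c_1$ and $c_2$ are small. The original laws are then within $1/2$. The events $\{\|\tilde\theta-\theta_i\|<r\}$, $i=0,1$, are disjoint, so the two error probabilities sum to at least $1/2$. ■

**Corollary 1:** Assume **A.1**–**A.5**. There are estimators with $N\|\hat\theta-\theta\|^2\to0$ in probability, uniformly over unit vectors $\theta$, if and only if $\mu$ is singular with respect to Lebesgue measure. In that case the algorithm of section III has this property.

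*Proof:* If $\mu$ is not singular, apply Theorem 3 with $\theta_0=(1,0,\dots,0)^T$.

If $\mu$ is singular, then for every $\eta>0$ some compact Lebesgue-null set carries all but $\eta^2$ of its mass. This set meets $o(N)$ bins. By (1), $\limsup d_N/N\le\eta$. Thus $d_N/N\to0$, and the right side of (6) is $o(1/N)$. ■

## V. EXAMPLES

The examples below are obtained by evaluating (1). For Gaussian noise, Theorems 1 and 3 show that the last column is the minimax squared error in probability, up to logarithmic factors.

| Noise spectrum | Order of $d_N$ | Squared error |
|---|---|---|
| No noise, or finitely many lines | $1$ | $N^{-2}$ |
| Cantor measure of dimension $\kappa\in(0,1)$ | $N^\kappa$ | $N^{\kappa-2}$ |
| White, with $\sigma_v\le1$ | $1+\sigma_vN$ | $\sigma_v/N+N^{-2}$ |
| Unit power, flat on a band of width $\pi b$ | $1+bN$ | $b/N+N^{-2}$ |
| Unit power, AR(1) with pole $1-\gamma\in(0,1)$ | $1+\gamma^{1/3}N$ | $\gamma^{1/3}/N+N^{-2}$ |

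The Cantor measure is carried by $\mathcal O(N^\kappa)$ bins, each of mass $\mathcal O(N^{-\kappa})$. Cancelling only a small fraction of them leaves half of the power, which gives the second row. The next two rows follow in the same way. In the last row the density decreases, and the power above a frequency $\omega\in[\gamma,1]$ is of order $\gamma/\omega$. The sum $\omega+\sqrt{\gamma/\omega}$ is smallest for $\omega$ of order $\gamma^{1/3}$.

The estimator of [6] does not attain the faster rates in general. Take a unit white input, $\theta=(1,0)^T$, $C=0$ and no noise. To first order, its estimate of $h_1$ is

$$\frac1{\alpha N}\sum_tu_{t-1}(\operatorname{sgn}u_t-\alpha u_t),\qquad\alpha=\sqrt{2/\pi}.$$

This is asymptotically normal with variance $(\pi/2-1)/N$, whereas (6) gives $\mathcal O(N^{-2}\log^2N)$.

Finally, **A.5** cannot be dropped from Theorem 3. A sinusoid with independent uniform frequency and phase has a white spectrum. Yet Theorem 1, applied conditionally on the frequency, gives the rate $N^{-2}\log^2N$. Among noises with a given spectrum, the Gaussian one is the least favorable, up to logarithms.

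## VI. CONCLUSION

Under **A.1**–**A.5**, the minimax squared error for identifying a FIR system from binary outputs is $d_N/N^2$, in probability and up to logarithmic factors, for every noise spectrum. The rate $1/N$ is optimal exactly when the spectrum has an absolutely continuous part. Knowledge of the noise spectrum and of the threshold is worth at most logarithmic factors.

Two questions remain open. The first is the exact logarithmic factor between (6) and (18). The second is whether the rate can be attained in polynomial time when the occupied frequency bins are unknown.
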